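\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\numberwithin{equation}{section}

\def\erw{\mathbb E}
\def\pp{\mathbb P}
\def\ii{\mathbb I}
\def\jj{\mathbb J}
\def\phi{\varphi}
\def\cala{\mathcal A}
\def\cald{\mathcal D}
\def\calm{\mathcal M}
\def\calr{\mathcal R}
\def\hS{\widehat S}
\def\dk{d_{\rm K}}
\def\ssum{{\textstyle\sum'}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Rates in Wigner theorems]
{Rates of convergence in Wigner theorems for random matrices with
dependent entries: The ten symmetry classes and sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hofmann-Credner and Stolz, building on work of Schenker and Schulz-Baldes,
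proved Wigner and Mar\v{c}enko-Pastur theorems for matrices whose entries
fall into independent classes, with arbitrary dependence inside each class.
They require certain counts of dependent entries to be $o(N^2)$. We make
their theorems quantitative. We keep their other hypotheses: standardized
entries with bounded moments of all orders, boundedly many entries of a
class in each row and column, and comparable dimensions. If the counts are
at most $\omega N^2$, then with overwhelming probability the empirical
eigenvalue distribution is within Kolmogorov distance
$N^\varepsilon\sqrt\omega$ of the semicircle law, or of the
Mar\v{c}enko-Pastur type law with the actual aspect ratio. This holds for
all ten symmetry classes and for sample covariance matrices. Square sample
covariance matrices show that the exponent $1/2$ is optimal. If the class
sizes and a row-wise count of dependent neighbours are at most $\ell$, the
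bound improves to $N^\varepsilon\ell/N$, which is also optimal up to the
factor $N^\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

The ten symmetry classes of hermitian matrices that occur in condensed
matter physics are defined by linear relations among the entries. A Wigner
theorem for all of them must therefore tolerate some dependence. Schenker
and Schulz-Baldes (\cite{SSB}) showed that the semicircle law tolerates a
great deal of it. Hofmann-Credner and Stolz (\cite{HS}) proved the
corresponding Mar\v{c}enko-Pastur theorem and deduced limit theorems for
all ten classes. These results give weak convergence of the mean eigenvalue
distribution. The present paper asks how large the error is for a given
amount of dependence.

The set-up is as follows. Let $\ii_N=\{1,\dots,N\}$, and let
$\jj\subseteq\ii_N^2$ be a symmetric set carrying an equivalence relation
$\sim$ with $(p,q)\sim(q,p)$. Its equivalence classes are denoted by
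$\alpha,\beta$. Let $H=(N^{-1/2}a(p,q))_{p,q\in\ii_N}$ be a random
hermitian matrix that vanishes outside $\jj$, and assume:
\begin{itemize}
\item[(A1)] The families $(a(p,q))_{(p,q)\in\alpha}$ belonging to the
different classes are independent.
\item[(A2)] On $\jj$ one has $\erw a(p,q)=0$, $\erw|a(p,q)|^2=1$, and
$\erw|a(p,q)|^k\le C_k$ for every $k$.
\item[(A3)] Each class contains at most $B$ positions of any one row.
\end{itemize}
The constants $B$ and $C_k$ do not depend on $N$. Condition (A1) is the
form in which independence is used in the proofs of \cite{HS}, and (A3) is
their condition (W2), respectively (MP2). We consider two shapes of $\jj$,
each with a reference law $\gamma$.
\begin{itemize}
\item[(I)] $\jj$ omits at most two positions of each row, and $\gamma$ is
the semicircle law on $[-2,2]$. This covers the classes A, AI, AII, B/D,
DIII, C and CI.
\item[(II)] $H=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$
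with $X$ of size $s\times(N-s)$, the set $\jj$ consists of the two
off-diagonal blocks, and $\kappa:=s/N\in[c_0,1-c_0]$ for a fixed $c_0>0$.
With $x_\pm=|\sqrt\kappa\pm\sqrt{1-\kappa}|$,
\begin{equation}\label{chirlaw}
\gamma=|1-2\kappa|\,\delta_0+1_{[x_-,x_+]}(|x|)\,
\frac{\sqrt{(x^2-x_-^2)(x_+^2-x^2)}}{\pi|x|}\,dx .
\end{equation}
This covers the chiral classes AIII, BDI and CII, and sample covariance
matrices.
\end{itemize}

To measure the dependence, put
\begin{gather*}
w(p):=\#\{(q,p'):\ (p,q)\sim(q,p'),\ p'\ne p\},\\
\omega:=\frac1{N^3}\sum_\alpha|\alpha|^2+\frac1{N^2}\sum_pw(p),\qquad
\ell:=\max_\alpha|\alpha|+\max_pw(p).
\end{gather*}
The remaining hypotheses of \cite{SSB,HS} are
\begin{itemize}
\item[(W1)] $\max_p\#\{(q,p',q'):\ (p,q)\sim(p',q')\}=o(N^2)$,
\item[(W3)] $\sum_pw(p)=o(N^2)$,
\end{itemize}
and their analogs (MP1), (MP3) for the block $X$. In either case
$\omega N^2$ is at most a constant times the sum of the counts that are
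required to be $o(N^2)$. So these hypotheses imply $\omega\to0$. Write
$L(H)$ for the empirical distribution of the eigenvalues of $H$. Theorems
3.1, 4.1 and 5.1 of \cite{HS} identify the weak limit of $\erw L(H)$ under
these hypotheses. Our result concerns the Kolmogorov distance $\dk$, the
supremum distance between distribution functions.

\begin{theorem}\label{main}
Assume (A1), (A2), (A3), and either (I) or (II). For all
$\varepsilon,D>0$ and $N\ge N_0(\varepsilon,D,B,c_0,(C_k))$, with
probability at least $1-N^{-D}$,
\begin{equation}\label{rate}
\dk(L(H),\gamma)\le N^\varepsilon\min\Big\{\sqrt\omega,\ \frac\ell N\Big\}.
\end{equation}
The same bound holds for $\dk(\erw L(H),\gamma)$. If the $a(p,q)$ are
uniformly bounded, $N^\varepsilon$ may be replaced by $(\log N)^C$ with a
numerical constant $C$.
\end{theorem}

Neither term of the minimum can be lowered. Proposition \ref{sharpomega}
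gives square matrices $X$ with $\dk(\erw L(H),\gamma)\ge c\sqrt\omega$, for
$\omega$ of any order between $1/N$ and a small constant. Proposition
\ref{sharpell} does the same for $\ell/N$ in class A. The first bound
allows some classes to have size of order $N$. The second counts the
eigenvalues in every interval, including intervals at the soft and hard
edges, with an error of at most $2N^\varepsilon\ell$.

The theorem has one limitation. Because of the prefactor, it is informative
only if $\omega$ is below some negative power of $N$, or, for bounded
entries, below a sufficiently high negative power of $\log N$. For slower
decay it adds nothing to \cite{HS}.

Since \cite{HS}, the qualitative theory has been extended in several ways,
for instance to convergence in probability (\cite{Pol,CFK}) and to large
uncorrelated blocks within a column (\cite{BVZ}). The rate
$N^{-1+\varepsilon}$ is known for Wigner matrices with independent entries
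(see \cite{EKYY}). The optimal bulk local law of Erd\H os, Kr\"uger and
Schr\"oder (\cite{EKS}) admits correlations, but requires a flatness
condition and cumulant norms of size at most $N^\varepsilon$. Both can fail
here: a class of $d$ equal entries already gives the covariance norm $d$.
The recent local laws of \cite{FMPW,MM} assume independent columns.

The closest quantitative results known to us come from operator-valued free
probability: see Banna and Mai (\cite{BM}), Bandeira, Boedihardjo and van
Handel (\cite[Thm.~2.8]{BBvH}), and Brailovskaya and van Handel
(\cite[Thm.~2.9]{BvH}). For bounded entries and $w\equiv0$, the last two
together bound the error of the mean Stieltjes transform at height $\eta$
by a multiple of $\ell N^{-1}\eta^{-5}+N^{-1/2}\eta^{-4}$. Theorem
\ref{main} replaces this by $\ell N^{-1+\varepsilon}\eta^{-1}$. Moreover,
that bound depends on the largest class, so it gives no estimate in terms
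of $\omega$ when applied directly.

Our proof follows the resolvent along a characteristic flow. This method
goes back to Pastur and was developed on local scales in \cite{HL,vSW,CES},
among others. Von Soosten and Warzel (\cite{vSW}) drive the flow by a
non-Gaussian martingale, and Henheik and Knowles (\cite{HK}) use a jump
process for Erd\H os-R\'enyi graphs. We drive it by resampling whole
classes, use a random matrix-valued characteristic, and control the
self-energy in operator norm. The variance estimate behind this, Lemma
\ref{maps}(d), is a variant of the bound in \cite{BBvH} on Tropp's
alignment parameter (\cite{Tr2}).

Section \ref{notat} fixes notation and collects three tools. Section
\ref{small} contains the main work, a resolvent estimate for small classes.
Section \ref{large} adds the large ones. Sections \ref{wdbdg} and
\ref{chiral} complete the proof in cases (I) and (II) and give the
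examples.

\section{Background and notation}\label{notat}

Fix a small $\delta>0$ and put $\Lambda=N^\delta$. For uniformly bounded
entries put $\Lambda=\log N$ instead. Write $x\lesssim y$ if
$x\le\Lambda^Cy$ for large $N$, with an exponent $C$ that does not depend
on $\delta$. For hermitian matrices this refers to the usual order. The
symbol $O(y)$ stands for a number or matrix of norm $\lesssim y$. Factors
written $c$ or $C$ are ordinary positive constants. An event holds with
overwhelming probability (w.o.p.) if for every $D$ its probability is at
least $1-N^{-D}$ for large $N$. The operator and Hilbert-Schmidt norms are
$\|\cdot\|$ and $\|\cdot\|_2$, and $\im Y=(Y-Y^*)/2i$. We abbreviate
$$\rho=N^{-1/2},\qquad\vartheta=1/\log N .$$

Truncate the $a(p,q)$ at $\Lambda/2$ and center them again. By (A2), this
changes the variances by at most $N^{-10}$, and w.o.p.\ it changes $H$ by
at most $N^{-10}$ in norm. The effect on the resolvents below is
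negligible. So in all resolvent estimates we assume $|a(p,q)|\le\Lambda$,
with variances within $N^{-10}$ of one.

Write $H=\sum_\alpha Z_\alpha$, where $Z_\alpha$ is the part of $H$
supported on $\alpha$. Let $P_\alpha$ be the coordinate projection onto the
rows that meet $\alpha$. We write $O_\alpha(y)$ for a matrix
$Y=P_\alpha YP_\alpha$ of norm $\lesssim y$. Condition (A3) and the bound
$\sum_\alpha P_\alpha\le N$ give
\begin{equation}\label{sumrule}
Z_\alpha=O_\alpha(\rho),\qquad\sum_\alpha O_\alpha(y)=O(Ny).
\end{equation}

Now let $\nu\in[1/N,1]$, and consider a collection of classes with
$|\alpha|\lesssim\nu N$. Summing over this collection, define
$$S(Y)=\sum_\alpha\erw Z_\alpha YZ_\alpha,\qquad
\hS(Y)=\sum_\alpha Z_\alpha YZ_\alpha .$$
The letter $\Phi$ stands for either map. We can write
$\Phi(Y)=\sum_iA_iYA_i$ with at most $N^2$ hermitian matrices $A_i$ that
are pairwise orthogonal for the Hilbert-Schmidt product. Each $A_i$ is
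supported on one class $\alpha$, and
$\|A_i\|_2^2\lesssim|\alpha|/N\lesssim\nu$. For $S$ this follows by
diagonalizing the covariance of each $Z_\alpha$ in the real space of
hermitian matrices supported on $\alpha$. By \eqref{sumrule},
$\|\Phi(Y)\|\lesssim\|Y\|$.

Say that random matrices $\Theta_k$ have \emph{covariance bound} $v$ if
$\sum_k\erw|\Tr\Theta_kY|^2\lesssim v\|Y\|_2^2$ for all $Y$. The same then
holds for the $\Theta_k^*$. Applying the bound to each coordinate of a
linear map $\Psi$ from matrices to vectors gives
\begin{equation}\label{cov}
\sum_k\erw\|\Psi(\Theta_k)\|^2\lesssim v\sum_{p,q}\|\Psi(e_pe_q^*)\|^2 .
\end{equation}

\begin{lemma}\label{maps}
For a fixed realization of $\Phi$, fixed matrices $U,V,Y$ and a vector $x$:
\begin{itemize}
\item[(a)] $\|\Phi(UYV)\|\le\|\Phi(UU^*)\|^{1/2}\,\|Y\|\,
\|\Phi(V^*V)\|^{1/2}$, and $\Phi(Y)^*\Phi(Y)\lesssim\Phi(Y^*Y)$.
\item[(b)] If $Y$ is diagonal, $\|\Phi(Y)\|\lesssim N^{-1}\sum_p|Y_{pp}|$.
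\item[(c)] $\sum_{p,q}\|\Phi(e_pe_q^*V)x\|^2=\sum_i\|A_i\|_2^2\,\|VA_ix\|^2$.
\item[(d)] If the $\Theta_k$ have covariance bound $v$, then
$$\Big\|\sum_k\erw\,\Phi(U\Theta_kV)^*\Phi(U\Theta_kV)\Big\|
\lesssim v\nu\,\|U\|^2\,\|\Phi(V^*V)\| .$$
\end{itemize}
\end{lemma}

\begin{proof}
For (a), factor $\Phi(UYV)$ as the block row $(A_iU)_i$, times
$1\otimes Y$, times the block column $(VA_i)_i$. For (b), the vectors
$Z_\alpha e_p$ have disjoint supports and norms $\lesssim\rho$, so
$\|\hS(e_pe_p^*)\|\lesssim1/N$. The bound for $S$ follows by taking
expectations. The left side of (c) equals
$\sum_q\|\sum_i(VA_ix)_qA_i\|_2^2$, and the $A_i$ are orthogonal. Finally,
the $U\Theta_k$ have covariance bound $v\|U\|^2$, so (d) follows from
\eqref{cov} and (c).
\end{proof}

We use the matrix Bernstein inequality (\cite[Thm.~1.6]{Tr}) in the
following form. Let $Y_k$ be independent centered matrices with dimensions
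polynomial in $N$. If $\|Y_k\|\lesssim h$ and
$\|\sum\erw Y_kY_k^*\|+\|\sum\erw Y_k^*Y_k\|\lesssim h^2$, then
$\|\sum Y_k\|\lesssim h$ w.o.p.

We also need a version for jump processes, proved by the method of Ahlswede
and Winter (\cite{AW}). Consider a process of $N\times N$ matrices with
bounded jump intensity. Its \emph{variance rate} is the larger of the norms
of the intensity-weighted sums of $JJ^*$ and of $J^*J$ over the possible
jumps $J$.

\begin{lemma}\label{mart}
Let $(\calm_t)_{t_0\le t\le1}$ be a compensated sum of jumps. Suppose the
jumps at time $t$ have norm $\lesssim h(t)$ and the variance rate is
$\lesssim h(t)^2g(t)$. Here $h,g>0$ are deterministic, $h$ is continuous
and increasing, and $\int_{t_0}^1g\lesssim1$. Then w.o.p.\
$\|\calm_t\|\lesssim h(t)$ for all $t$.
\end{lemma}

\begin{proof}
Passing to the hermitian dilation and enlarging $h$, we may assume that
$\calm$ is hermitian and that the two bounds hold with $\le$. Put
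$Y_t=\int_{t_0}^td\calm/h$. For hermitian $J$ with $\|J\|\le1$, the
Golden-Thompson inequality gives
$\Tr e^{Y+J}-\Tr e^Y-\Tr e^YJ\le\Tr e^YJ^2$. Hence
$\exp(-\int_{t_0}^tg)\Tr e^{\pm Y_t}$ are supermartingales. By the maximal
inequality, $\sup_t\|Y_t\|\le\int g+\log^2N$ w.o.p. Integration by parts
gives $\|\calm_t\|\le2h(t)\sup_u\|Y_u\|$.
\end{proof}

The last tool is a standard smoothing argument. For $x_0\in[0,1]$ let
$$\cald=\{z=x+i\eta:\ |x|\le3,\ 1/N\le\eta\le1,\ |z|\ge x_0\}.$$

\begin{lemma}\label{smooth}
Let $L,\gamma$ be probability measures with Stieltjes transforms
$g(z)=\int(y-z)^{-1}L(dy)$ and $m(z)$. Suppose that $\gamma$ is supported
in $[-2,2]$ and that $|m|\le C$ on $\cald$. Let $u\ge1/N$, and suppose that
$|g-m|\le u/\eta$ at all $z\in\cald$ with $\eta\im m\ge u$. Then the
distribution functions of $L$ and $\gamma$ differ by at most $C'u\log N$ at
every $x$ with $|x|\ge x_0$.
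\end{lemma}

\begin{proof}
We may assume $u<1/26$, so that $\eta\im m>u$ when $\eta=1$. If
$\eta\im m(x+i\eta)<u$, choose $\eta_*\in(\eta,1)$ at which equality holds.
The functions $y\im g(x+iy)$ and $y\im m(x+iy)$ increase in $y$, so for
$y\le\eta_*$ they are at most $2u$ and $u$. Thus
$|(g-m)'(x+iy)|\le3u/y^2$ there. Integrating, we get $|g-m|\le4u/\eta$ on
all of $\cald$.

Let $x_1<x_2$ lie in $[-3,3]\setminus(-x_0,x_0)$, and let $\chi$ be the
convolution of $1_{[x_1,x_2]}$ with the Cauchy kernel of width $1/N$. Then
$$\int\chi\,d(L-\gamma)=\frac1\pi\im\int_{x_1}^{x_2}(g-m)(x+i/N)\,dx .$$
Moving the contour to the other three sides of the rectangle with top at
height $1$ bounds this by $Cu\log N$. Next,
$|\chi-1_{[x_1,x_2]}|(y)\le C\sum_j(1+N|y-x_j|)^{-1}$. For
$1/N\le\eta\le1$, the bounds on $\im g$ and $\im m$ show that both measures
give mass at most $C(\eta+u)$ to $[x_j-\eta,x_j+\eta]$. A dyadic
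decomposition therefore yields $|(L-\gamma)([x_1,x_2])|\le Cu\log N$. The
choice $[x_1,x_2]=[-3,3]$ controls the mass of $L$ outside this interval.
\end{proof}

\section{Small classes}\label{small}

In this section $H=\sum_\alpha Z_\alpha$ has only classes with
$|\alpha|\lesssim\nu N$. The values of the variances play no role.

\begin{prop}\label{core}
Let $W,M$ be deterministic matrices, and let $0<\eta\lesssim\sigma\lesssim1$.
Assume:
\begin{itemize}
\item[(H1)] $\im W\ge\eta$, $\|M\|\lesssim1$ and $\|\im M\|\lesssim\sigma$.
\item[(H2)] $M^{-1}+W+S(M)=O(\nu)$ and
$\|\im S(M)-\sigma\|\le\vartheta\sigma$.
\item[(H3)] $M=M_0+M_1$, where $M_0=O(1)$ is diagonal and
$\|S(M_1M_1^*)\|+\|S(M_1^*M_1)\|\lesssim\nu$.
\item[(H4)] Either $\rho\lesssim\nu$, or else $M_1=0$ and
$\max_pw(p)\lesssim\nu N$.
\end{itemize}
There is $C_0$, depending only on the exponents implicit in these
assumptions, such that $\sigma\eta\ge\Lambda^{C_0}\nu$ implies
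$$\big\|S\big((H-W)^{-1}-M\big)\big\|\lesssim\nu/\eta\quad\text{w.o.p.}$$
\end{prop}

We begin with the terms of third order. They can have norm of order $\rho$,
which may exceed $\nu$, but the excess is small even in Hilbert-Schmidt
norm.

\begin{lemma}\label{cubic}
Let $Y_\alpha,Y'_\alpha,Y''_\alpha$ be supported on $\alpha$, with entries
$O(\rho)$. Then
$\sum_\alpha Y_\alpha MY'_\alpha MY''_\alpha=T+O(\nu)$ with
$\|T\|_2\lesssim\rho$.
\end{lemma}

\begin{proof}
If $\rho\lesssim\nu$, take $T=0$ and use \eqref{sumrule}. Otherwise $M$ is
diagonal, and the $(p_0,p_3)$ entry is a sum of terms $O(\rho^3)$ over
paths $p_0p_1p_2p_3$ whose three steps lie in one class. Let $T$ collect
the paths with $p_2=p_0$ or $p_3=p_1$. Their class is that of $(p_0,p_3)$,
so at most $2B$ of them contribute to an entry. Thus
$\|T\|_2\lesssim N\rho^3=\rho$. At most $Bw(p)$ of the other paths start at
$p$, and at most $Bw(p)$ end there. Their contribution has absolute row and
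column sums $\lesssim\nu N\rho^3\le\nu$.
\end{proof}

Put $t_0=N^{-2}$. On $[t_0,1]$ attach to the classes independent Poisson
clocks of intensity $dt/t$. When the clock of $\alpha$ rings, replace
$Z_\alpha$ by an independent copy. At each time the sum $H_t$ has the law
of $H$. The map $\hS$ now depends on $t$, while $S$ does not. Define
$$K_t=tH_t-W-(1-t)\big(S(M)+t\hS(M)\big),\qquad G=G_t=K_t^{-1}.$$
Then $G_1=(H_1-W)^{-1}$. By (H2), $K_{t_0}=M^{-1}+O(\nu)$, so
\begin{equation}\label{init}
G_{t_0}=M+O(\nu).
\end{equation}

We use the deterministic functions
$$\eta_t=\eta+(1-t^2)\sigma,\qquad r=\sigma/\eta_t,\qquad
\psi=\nu/\eta_t,\qquad\phi=\sqrt{\nu r}.$$
The last three increase in $t$. Let $\Gamma$ be a large power of $\Lambda$,
to be fixed at the end, and assume $\sigma\eta\ge\Gamma^{10}\nu$. Until
$\Gamma$ is fixed, the exponents hidden in $\lesssim$ do not depend on it.
The definitions give
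\begin{equation}\label{scales}
1\lesssim r,\quad\rho^2\le\nu\lesssim\min(\phi^2,\psi),\quad
\rho\phi\lesssim\psi,\quad\psi\le\Gamma^{-5}\phi,\quad
\phi\le\Gamma^{-5}\sigma .
\end{equation}
Also $\eta_{t_0}/\eta_1\le N^3$ and $\int_{t_0}^1(r+1/t)\,dt\lesssim1$. We
always apply Lemma \ref{mart} with $g=r+1/t$.

Within a sum over $\alpha$, write $Z$ for the current value of $Z_\alpha$
and $Z'$ for a fresh copy. Let $\ssum$ denote summation over $\alpha$
combined with expectation over $Z'$. By Lemma \ref{cubic},
\begin{equation}\label{Tprime}
-\ssum\big[Z'M(Z'-Z)MZ'-ZM(Z'-Z)MZ\big]=T'_t+O(\nu)
\end{equation}
with $\|T_t'\|_2\lesssim\rho$. Set
$$\widehat T_t=\frac1t\int_{t_0}^tuT'_u\,du,\qquad\Delta=S(G-M),\qquad
\widehat\Delta=\hS(G-M)-\widehat T_t .$$
Note that $\|\widehat T_t\|_2\lesssim\rho$. Let $\tau$ be the first time at
which one of the following fails, for some classes $\alpha,\beta$ or some
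$\Phi\in\{S,\hS\}$:
\begin{align}
\|\hS(M)-S(M)\|&\le\Gamma\rho,\label{b1}\\
\|P_\alpha(G-M)P_\beta\|&\le\Gamma\phi,\label{b2}\\
\|\Phi(GP_\beta G^*)\|,\ \|\Phi(G^*P_\beta G)\|&\le\Gamma\phi^2,\label{b3}\\
\|\Delta\|,\ \|\widehat\Delta\|&\le\Gamma^2\psi.\label{b4}
\end{align}
All processes are stopped at $\tau$, and all estimates of drifts and of
possible jumps refer to times before $\tau$.

By (H1), (H2) and \eqref{b1}, we have $-\im K_t\ge(1-2\vartheta)\eta_t$.
Also
$$\im G=G(-\im K_t)G^*=G^*(-\im K_t)G .$$
From \eqref{scales}, \eqref{b1}, \eqref{b2} and \eqref{b4} we get
$\|\Phi(\im G)\|\le(1+2\vartheta)\sigma$ and
$\|P_\beta(\im G)P_\beta\|\lesssim\sigma$. Therefore
\begin{equation}\label{ward}
\begin{gathered}
\|\Phi(GG^*)\|,\ \|\Phi(G^*G)\|\le(1+C\vartheta)\,r,\qquad
\|G\|\le2/\eta_t,\\
\|GP_\beta\|^2+\|P_\beta G\|^2\lesssim r,\qquad
\|P_\alpha GP_\beta\|\lesssim1 .
\end{gathered}
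\end{equation}

A superscript $+$ marks the value after the clock of $\alpha$ rings. We
have $K^+=K+t\xi$, where
$$\xi=Z'-Z-(1-t)(Z'MZ'-ZMZ)=O_\alpha(\rho).$$
Since $\|P_\alpha GP_\alpha\|\lesssim1$, the matrix $K^+$ is invertible,
and
\begin{equation}\label{jump}
G^+=G-tG\Theta G,\qquad
\Theta=\sum_{j\ge0}(-t)^j\xi(G\xi)^j=Z'-Z+O_\alpha(\rho^2).
\end{equation}
In particular $G$ is defined at time $\tau$ too. The drift of a process $F$
is $\cala F=\partial_tF+t^{-1}\ssum(F^+-F)$, and
$F_t-F_{t_0}-\int_{t_0}^t\cala F$ is the compensated sum of its jumps.

\begin{lemma}\label{drift}
Before time $\tau$ the following hold.
\begin{itemize}
\item[(a)] $\cala G=GRG$, where
$R=t(\Delta+\widehat\Delta)+T+O(\Gamma\psi)$ and $\|T\|_2\lesssim\rho$. In
particular $\|R\|\lesssim\phi$.
\item[(b)] Given the current state, the matrices $\Theta$ have covariance
bound $\nu$.
\item[(c)] If $Q\ge0$ and $\|P_\alpha QP_\alpha\|\lesssim1$ for all
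$\alpha$, then
$$\ssum\Theta Q\Theta^*\le(1+\vartheta)(S+\hS)(Q)+O(\rho^2).$$
The same holds with $\Theta$ and $\Theta^*$ interchanged.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{jump}, $\cala G=GRG$ with $R=-\partial_tK-\ssum\Theta$. Now
$$\partial_tK=H_t+S(M)-(1-2t)\hS(M),\qquad
\ssum\xi=-H_t-(1-t)(S-\hS)(M).$$
These add up to $t(S+\hS)(M)$. Since $Z'$ is centered,
\begin{equation}\label{second}
\ssum(Z'-Z)Y(Z'-Z)=(S+\hS)(Y).
\end{equation}
So the terms of $R$ of degree at most two in $Z,Z'$ add up to
$t(S+\hS)(G-M)$. By \eqref{sumrule}, those of degree at least four
contribute $O(N\rho^4)=O(\nu)$. A term of degree three is a product of
three factors from $\{Z,Z'\}$, separated by $G$ or $M$. By \eqref{b2},
replacing each $G$ by $M$ costs $O(N\rho^3\Gamma\phi)=O(\Gamma\psi)$ in
total. Applying Lemma \ref{cubic}, and including $t\widehat T_t$ in $T$,
proves (a).

Write $\Theta=Z'-Z+\Theta'$. The matrices $Z'-Z$ of different classes have
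disjoint supports and satisfy $\|Z'-Z\|_2^2\lesssim\nu$. Moreover
$\|\Theta'\|_2^2\lesssim|\alpha|\rho^4\lesssim\nu/N$, so
$|\Tr\Theta'Y|^2\lesssim\nu\|P_\alpha Y\|_2^2/N$. Summing over $\alpha$
gives (b). For (c), use \eqref{second}, \eqref{sumrule} and
$$\Theta Q\Theta^*\le(1+\vartheta)(Z'-Z)Q(Z'-Z)
+(1+\vartheta^{-1})\Theta'Q\Theta'^* .\qedhere$$
\end{proof}

The map $\hS$ itself jumps. The jump of $\hS(F)$ is $\hS(F^+-F)$ plus the
\emph{extra jump} $Z'F^+Z'-ZF^+Z$. Consequently
\begin{equation}\label{product}
\begin{gathered}
\cala\,\hS(F)=\hS(\cala F)+t^{-1}(S-\hS)(F)+\calr(F),\\
\calr(F)=t^{-1}\ssum\big[Z'(F^+-F)Z'-Z(F^+-F)Z\big].
\end{gathered}
\end{equation}
The next lemma integrates systems of this form. The factor $1+C\vartheta$
in \eqref{ward} is needed here.

\begin{lemma}\label{gron}
Let $h$ be a positive multiple of $1/\eta_t$, and suppose that
$$dx=b\,dt+d\calm,\qquad
d\hat x=\big(\hat b+t^{-1}(x-\hat x)\big)dt+d\widehat\calm .$$
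Put $f=\max(\|x\|,\|\hat x\|)$. Assume that $f(t_0)\lesssim h(t_0)$, that
$\|\calm_t\|+\|\widehat\calm_t\|\lesssim h(t)$, and that
$\|b\|,\|\hat b\|\le(1+C\vartheta)\,2trf+O(hr)$. Then $f\lesssim h$.
\end{lemma}

\begin{proof}
We have $x_t=\int_{t_0}^tb_u\,du+O(h(t))$ and
$d(t\hat x)=(x+t\hat b)\,dt+t\,d\widehat\calm$. Hence
$$\hat x_t=\int_{t_0}^t\Big(\big(1-\tfrac ut\big)b_u
+\tfrac ut\,\hat b_u\Big)du+O(h(t)).$$
It follows that
$f(t)\le O(h(t))+(1+C\vartheta)\int_{t_0}^t2ur(u)f(u)\,du$. Since
$2ur(u)=-(\log\eta_u)'$, Gronwall's inequality gives
$$f(t)\lesssim h(t)+\int_{t_0}^th(u)\,r(u)\,
(\eta_u/\eta_t)^{1+C\vartheta}\,du .$$
Here $h(u)\eta_u/\eta_t=h(t)$ and $(\eta_u/\eta_t)^\vartheta\le e^3$.
\end{proof}

\begin{lemma}\label{improve}
W.o.p., for all $t\le\min(\tau,1)$, the left sides of \eqref{b1},
\eqref{b2}, \eqref{b3} and \eqref{b4} are respectively $O(\rho)$,
$O(\sqrt\Gamma\phi)$, $O(\sqrt\Gamma\phi^2)$ and $O(\Gamma\psi)$.
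\end{lemma}

\begin{proof}
There are polynomially many quantities, so we may treat them one at a time.
We use \eqref{scales} and \eqref{ward} throughout.

\emph{The bound \eqref{b1}.} W.o.p.\ the clocks ring at most $N^3$ times.
Given the clocks, each configuration visited has the original law. For each
of them, $\hS(M)-S(M)$ is a sum of independent centered matrices
$O_\alpha(\rho^2)$, with variance $O(N\rho^4)$. Bernstein's inequality
gives $O(\rho)$.

\emph{The bound \eqref{b2}.} Let $P,P'$ be two of the class projections. By
\eqref{init} and Lemma \ref{drift}(a), $P(G-M)P'$ starts at $O(\nu)$ and
has drift $O(\phi r)$. Its jumps $-tPG\Theta GP'$ are $O(\rho)$. By Lemma
\ref{drift}(c) and \eqref{b3},
$$\big\|PG\big(\ssum\Theta\,GP'G^*\,\Theta^*\big)G^*P\big\|
\lesssim\Gamma\phi^2r,$$
and likewise for the adjoint jumps. Apply Lemma \ref{mart} with
$h=\sqrt\Gamma\phi$.

\emph{The bound \eqref{b3}.} Let $P=P_\beta$ and $Q=GPG^*$. The argument
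for $G^*PG$ is the same, with $G,\Theta,R$ replaced by their adjoints. We
apply Lemma \ref{gron} to $x=S(Q)$ and $\hat x=\hS(Q)$, with
$h=\sqrt\Gamma\phi^2$. Note that $\|Q\|\lesssim r$ and
$\|P_\alpha QP_\alpha\|\lesssim1$.

At time $t_0$ we have $Q\le3M_0PM_0^*+3M_1M_1^*+O(\nu^2)$. Lemma
\ref{maps}(b) gives $\Phi(M_0PM_0^*)=O(\nu)$. The matrix $\hS(M_1M_1^*)$ is
a sum of independent positive matrices of norm $O(\rho^2)$, and its mean is
$O(\nu)$ by (H3). By Bernstein's inequality it is $O(\nu)$ w.o.p. Thus
$f(t_0)\lesssim\nu\lesssim h(t_0)$.

Since $Q^+=(1-tG\Theta)Q(1-tG\Theta)^*$,
$$\cala Q=GRQ+QR^*G^*+tG\big(\ssum\Theta Q\Theta^*\big)G^* .$$
By Lemma \ref{maps}(a),
$$\|\Phi(GRQ)\|\le\|\Phi(GG^*)\|^{1/2}\,\|RGP\|\,\|\Phi(Q)\|^{1/2}
\lesssim hr .$$
With Lemma \ref{drift}(c) this gives
$\|\Phi(\cala Q)\|\le(1+C\vartheta)\,2trf+O(hr)$.

To bound $\calr(Q)$, put $V=P_\alpha G\Theta=O_\alpha(\rho)$. From
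$$\pm(VQP_\alpha+P_\alpha QV^*)\le
\Gamma^{-1/2}P_\alpha QP_\alpha+\Gamma^{1/2}VQV^*$$
we obtain
\begin{equation}\label{sandwich}
\pm t^{-1}P_\alpha(Q^+-Q)P_\alpha\le
\Gamma^{-1/2}P_\alpha QP_\alpha+O(\sqrt\Gamma\rho^2)P_\alpha .
\end{equation}
Hence $\|\calr(Q)\|\lesssim\Gamma^{-1/2}\Gamma\phi^2+\sqrt\Gamma N\rho^4
\lesssim h$. This verifies the drift condition.

The jumps have three kinds of parts. The first is $-t\Phi(G\Theta Q)$ and
its adjoint. Writing $G\Theta Q=GP_\alpha\cdot\Theta GP\cdot PG^*$ and
using Lemma \ref{maps}(a), we see that its norm is
$\lesssim\Gamma\rho\phi^2\lesssim h$. By Lemmata \ref{maps}(d) and
\ref{drift}(b), its variance rate is
$$\lesssim\nu^2\big(\|G\|^2\|\Phi(Q^2)\|+\|Q\|^2\|\Phi(GG^*)\|\big)
\lesssim\Gamma\psi^2\phi^2r+\nu^2r^3\lesssim\phi^4r .$$
The second part is $t^2\Phi(G\Theta Q\Theta^*G^*)$. It is positive, its
norm is $\lesssim\Gamma\rho^2\phi^2$, and its intensity-weighted sum is
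$O(\Gamma\phi^2r)$. Its variance rate is at most the product of these two
bounds, which is $\lesssim\phi^4r$. The third part is the extra jump. It is
a difference of positive matrices of norm $O(\rho^2)$, whose sums $\ssum$
are $O(\Gamma\phi^2)$ by \eqref{sandwich} and \eqref{b3}. So its variance
rate is $\lesssim\Gamma\rho^2\phi^2/t\lesssim h^2/t$. Lemmata \ref{mart}
and \ref{gron} now give $f\lesssim h$.

\emph{The bound \eqref{b4}.} We apply Lemma \ref{gron} to $x=\Delta$ and
$\hat x=\widehat\Delta$, with $h=\Gamma\psi$. The initial values are
$O(\nu)$. By \eqref{jump} and \eqref{product},
$$\calr(G-M)=-\ssum\big[Z'G\Theta GZ'-ZG\Theta GZ\big].$$
Replacing $G$ by $M$ and $\Theta$ by $Z'-Z$ costs
$O(\Gamma\rho\phi+\rho^2)$. So $\calr(G-M)=T'_t+O(h)$ by \eqref{Tprime}.
Since $\partial_t\widehat T=T'-\widehat T/t$, we obtain
$$\cala\Delta=S(GRG),\qquad
\cala\widehat\Delta=\hS(GRG)+t^{-1}(\Delta-\widehat\Delta)+O(h).$$
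The single matrix $T$ of Lemma \ref{drift}(a) has covariance bound
$\|T\|_2^2\lesssim\nu$. Lemma \ref{maps}(d) therefore gives
$\|\Phi(GTG)\|\lesssim\psi\sqrt r$. Treating the rest of $R$ by Lemma
\ref{maps}(a), we find
$$\|\Phi(GRG)\|\le(1+C\vartheta)\,2trf+O(hr).$$

By Lemma \ref{maps}(a) and \eqref{b3}, the jumps $-t\Phi(G\Theta G)$ have
norm $\lesssim\Gamma\rho\phi^2\lesssim h$. By Lemma \ref{maps}(d), their
variance rate is $\lesssim\nu^2\eta_t^{-2}r=\psi^2r$. The extra jumps are
$O_\alpha(\Gamma\rho^2\phi)$, by \eqref{b2} and \eqref{jump}. Their
variance rate is $\lesssim\Gamma^2\rho^2\phi^2/t\lesssim h^2/t$. Lemmata
\ref{mart} and \ref{gron} finish the proof.
\end{proof}

Now fix $\Gamma$ as a power of $\Lambda$ so large that the bounds of Lemma
\ref{improve} are at most half the right sides of \eqref{b1}--\eqref{b4}.
By right continuity, w.o.p.\ none of these inequalities fails on $[t_0,1]$.
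At $t=1$, \eqref{b4} is the assertion of Proposition \ref{core}. \qed

\section{Large classes}\label{large}

We return to the matrix $H$ of Theorem \ref{main} and put
$$\nu=\min\{\sqrt\omega,\ \ell/N\}.$$
Since $|\jj|\ge cN^2$, we have $\sqrt\omega\ge c\rho$, and so $\nu\ge1/N$.

A \emph{block scalar} is a multiple of the identity in case (I), and a
matrix $\diag(y_1,y_2):=y_11_s\oplus y_21_{N-s}$ in case (II). On block
scalars define $S_0(Y)=Y$ in case (I), and
$$S_0(\diag(y_1,y_2))=\diag\big((1-\kappa)y_2,\ \kappa y_1\big)$$
in case (II). Both $S_0$ and its inverse are bounded.

\begin{prop}\label{trace}
Let $W_0,M_0,Y$ be block scalars with $\|M_0\|,\|Y\|\le C$. Suppose that,
for numbers $0<\eta\le C\sigma$,
$$M_0^{-1}+W_0+S_0(M_0)=0,\qquad\im S_0(M_0)=\sigma,\qquad
\eta\le\im W_0\le C\eta .$$
There is a numerical $C_0$ such that $\sigma\eta\ge\Lambda^{C_0}\nu$
implies
$$N^{-1}\big|\Tr Y\big((H-W_0)^{-1}-M_0\big)\big|\lesssim\nu/\eta
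\quad\text{w.o.p.}$$
\end{prop}

If $\nu=\ell/N$, call all classes small. Otherwise $\nu=\sqrt\omega$, and
we call $\alpha$ large if $|\alpha|>\nu N$ and small if not. Let $Nf_p$ be
the number of positions of row $p$ that lie in large classes. The
definition of $\omega$ gives $\sum_pf_p\le\nu N$.

Let $f_*=\Lambda^{-C_1}$, with a numerical $C_1$ chosen below. Delete the
rows and columns $p$ with $f_p>f_*$ or $w(p)>\nu N$. There are $O(\nu N)$
of them, and none if $\nu=\ell/N$. The resolvents have norm at most
$1/\eta$, and the deletion changes them by a matrix of rank $O(\nu N)$. So
it suffices to treat the remaining minor, whose size is at least $N/2$. We
restrict all matrices to it.

Write the minor as $H'+A$, where $H'$ is the sum over the small classes and
$A$ the sum over the large ones. These two matrices are independent. Let
$S$ be the map associated with $H'$. For a block scalar $V$,
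\begin{equation}\label{defect}
S(V)=S_0(V)-D_V+O(\nu\|V\|),
\end{equation}
where $D_V$ is diagonal and $|(D_V)_{pp}|\le f_p\|V\|$. Indeed, $D_V$
accounts for the large classes. The omitted and deleted positions change
the diagonal by $O(\nu\|V\|)$. The off-diagonal entries of $S(V)$ in row or
column $p$ have absolute sum $\lesssim w(p)\|V\|/N$.

Take $V=S_0^{-1}(Y)$ in \eqref{defect} and use $\Tr S(V)F=\Tr VS(F)$. For
every matrix $F$ this gives
\begin{equation}\label{tr}
N^{-1}|\Tr YF|\lesssim\|S(F)\|+\nu\|F\| .
\end{equation}

Note that $\|\im M_0\|\le C\sigma$. If $\nu=\ell/N$, then \eqref{defect}
shows that Proposition \ref{core} applies with $W=W_0$ and $M=M_0$, and
\eqref{tr} proves Proposition \ref{trace}. From now on let
$\nu=\sqrt\omega$, so that $\rho\lesssim\nu$. We shall condition on $A$ and
absorb it into $W$.

\begin{lemma}\label{A}
If $C_1$ and then $C_0$ are large enough, then w.o.p.
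$$\|A\|\le\vartheta,\quad\|S(A^2)\|\lesssim\nu,\quad
\|S(A)\|\lesssim\sqrt\nu,\quad\|S(S(A))\|\lesssim\nu .$$
\end{lemma}

\begin{proof}
Each bound comes from Bernstein's inequality for a sum over the large
classes $\beta$, with summands of norm $O(\rho)$. It remains to bound the
variances. First, $\sum_\beta\erw Z_\beta^2\lesssim\diag(f_p)\le f_*$, with
an exponent independent of $C_1$. This gives the first bound.

Since $|\beta|\le BN$ and the supports are disjoint, the $Z_\beta$ have
covariance bound $1$. Write $S=\sum_iA_i\cdot A_i$ as in Section
\ref{notat}. Then $S(A^2)=RR^*$ for the block row
$R=(A_iA)_i=\sum_\beta R_\beta$, where $R_\beta=(A_iZ_\beta)_i$. By Lemma
\ref{maps}(b),
$$\sum_\beta\erw R_\beta R_\beta^*\lesssim S(\diag(f_p))=O(\nu).$$
For a block vector $x=(x_i)$, \eqref{cov} and orthogonality give
$$\sum_\beta\erw\|R_\beta x\|^2\lesssim
\sum_{p,q}\Big\|\sum_iA_ie_pe_q^*x_i\Big\|^2
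=\sum_i\|A_i\|_2^2\|x_i\|^2\lesssim\nu\|x\|^2 .$$
Thus $\|R\|\lesssim\sqrt\nu$, which is the second bound.

By \eqref{cov} and Lemma \ref{maps}(c),
$$\sum_\beta\erw S(Z_\beta)^2\lesssim\sum_i\|A_i\|_2^2A_i^2\lesssim
\Omega:=N^{-2}\sum_{\alpha\ \rm small}|\alpha|P_\alpha .$$
The matrix $\Omega$ is diagonal, with $\|\Omega\|\le\nu$ and
$\Tr\Omega\le\omega N=\nu^2N$. The norm estimate gives the third bound. The
trace estimate and Lemma \ref{maps}(a),(b) give
$\sum_\beta\erw S(S(Z_\beta))^2\lesssim S(\Omega)=O(\nu^2)$, and hence the
fourth.
\end{proof}

Fix a realization of $A$ that satisfies these bounds. There is a bounded
scalar $\zeta$ with
$$M_0AM_0=\zeta A,\qquad M_0S(A)M_0=\zeta S(A),$$
and $M_0$ commutes with $A^2$. In case (II) this holds because $A$ and
$S(A)$ have zero diagonal blocks. Define
$$D=S_0(M_0)-S(M_0),\quad U=A+D+\zeta S(A),\quad M=(M_0^{-1}+U)^{-1},$$
and put $W=W_0-A$. We check the hypotheses of Proposition \ref{core} for
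$H'$.

Since $\|U\|\le C\vartheta$, the matrix $M$ exists and is bounded. Lemma
\ref{A}, \eqref{defect} and Lemma \ref{maps}(b), applied to the three
summands of $U$, give
\begin{equation}\label{U}
\|S(M_0UU^*M_0^*)\|+\|S(M_0^*U^*UM_0)\|\lesssim\nu .
\end{equation}
As $M-M_0=-M_0UM=-MUM_0$, this proves (H3). Condition (H4) holds because
$\rho\lesssim\nu$. Next,
$$M=M_0-\zeta A+M_2,\qquad M_2=-M_0DM_0-\zeta^2S(A)+M_0UMUM_0 .$$
The map $S$ sends each of the three terms of $M_2$ to $O(\nu)$. For the
first use \eqref{defect} and Lemma \ref{maps}(b), for the second Lemma
\ref{A}, and for the third \eqref{U} and Lemma \ref{maps}(a). Hence
$$S(M)=S_0(M_0)-D-\zeta S(A)+O(\nu),$$
and therefore $M^{-1}+W+S(M)=O(\nu)$.

By \eqref{defect} with $V=\im M_0$, we have
$\|\im D\|\le(Cf_*+O(\nu))\sigma$. Moreover $S(A)=O(\sqrt\nu)$ and
$\sqrt\nu\le C\Lambda^{-C_0/2}\sigma$. For large $C_1$ and $C_0$ this gives
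$\|\im S(M)-\sigma\|\le\vartheta\sigma$, completing (H2). It also gives
$\im M^{-1}=O(\sigma)$. So $\im M=-M(\im M^{-1})M^*=O(\sigma)$, and (H1)
holds.

Proposition \ref{core} and \eqref{tr} now show that w.o.p.
$$N^{-1}\Tr Y\big((H'+A-W_0)^{-1}-M\big)=O(\nu/\eta).$$
Finally, $N^{-1}\Tr YM_2=O(\nu)$ by \eqref{tr}, and
$N^{-1}\Tr YA=O(\rho)=O(\nu)$ because $Y$ is diagonal. So $M$ may be
replaced by $M_0$, and Proposition \ref{trace} is proved. \qed

\section{Wigner-Dyson and Bogolioubov-de Gennes classes}\label{wdbdg}

In these seven classes, the only entries forced to vanish are those on the
diagonals of skew symmetric blocks. There are at most two in each row, so
we are in case (I).

\begin{proof}[Proof of Theorem \ref{main} in case (I)]
Take $x_0=0$, and let $g,m$ be the Stieltjes transforms of $L(H)$ and
$\gamma$. On $\cald$ we have $m^{-1}+z+m=0$, $|m|\le1$ and
$\im m\ge c\eta$. Apply Proposition \ref{trace} with $W_0=z$, $M_0=m$,
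$\sigma=\im m$ and $Y=1$. It gives $|g-m|\lesssim\nu/\eta$ w.o.p.\ at each
$z\in\cald$ with $\eta\im m\ge\Lambda^{C_0}\nu$.

Both $g$ and $m$ are $N^2$-Lipschitz on $\cald$. A union bound over a net
of mesh $N^{-5}$ shows that w.o.p.\ the hypothesis of Lemma \ref{smooth}
holds with $u=\Lambda^C\nu$, for a numerical $C$. Hence
$\dk(L(H),\gamma)\lesssim\nu$ w.o.p. Choosing $\delta$ small gives
\eqref{rate}, and $\Lambda=\log N$ gives the statement for bounded entries.
The bound for the mean follows from
$\dk(\erw L(H),\gamma)\le\erw\,\dk(L(H),\gamma)$.
\end{proof}

Our examples use the familiar diagonalization of block circulant matrices.
Let $d=2^j$, and let $Y_g$, $g\in(\mathbb Z/2\mathbb Z)^j$, be independent
copies of a centered Gaussian $k\times k$ matrix $Y$. Denote by $Y^{[d]}$
the $dk\times dk$ block matrix $(Y_{g+h})_{g,h}$. It is orthogonally
similar to the direct sum of the matrices $\sum_g\chi(g)Y_g$ over the
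characters $\chi$. Each of these has the law of $\sqrt d\,Y$. So
$(dk)^{-1/2}Y^{[d]}$ and $k^{-1/2}Y$ have the same mean distributions of
eigenvalues and of singular values.

\begin{prop}\label{sharpell}
For every power of two $d$ and every sufficiently large $k$, there is a
Gaussian matrix $H$ of class A and size $N=dk$ that satisfies (A1)--(A3)
with $B=1$, has $\ell=2d$, and has $\dk(\erw L(H),\gamma)\ge c\,\ell/N$.
\end{prop}

\begin{proof}
Let $Y$ be a GUE matrix with entries of variance one, and put
$H=N^{-1/2}Y^{[d]}$. A class consists of the occurrences of one entry of
one $Y_g$ and of its conjugate. Then $B=1$, $w\equiv0$ and $\ell=2d$. By
\cite{TW}, the probability that $k^{-1/2}Y$ has an eigenvalue above $2$
tends to a positive limit. So $\erw L(H)((2,\infty))\ge c/k$.
\end{proof}

\section{Sample covariance matrices and the chiral classes}\label{chiral}

In case (II) the two diagonal blocks of the self-energy have different
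imaginary parts. A rescaling that leaves $H$ unchanged makes them equal.

\begin{proof}[Proof of Theorem \ref{main} in case (II)]
Put $\mu=1-\kappa$. By symmetry we may assume $\kappa\ge\mu$. Take
$x_0=x_-=\sqrt\kappa-\sqrt\mu$. Define probability measures
$\gamma_1,\gamma_2$ by letting $\mu\gamma_2$ be half of the absolutely
continuous part of \eqref{chirlaw}, and
$\kappa\gamma_1=\mu\gamma_2+(\kappa-\mu)\delta_0$. Their images under
$x\mapsto x^2$ are Mar\v{c}enko-Pastur laws, and their Stieltjes transforms
satisfy the Mar\v{c}enko-Pastur equations (\cite{MP})
$$m_1^{-1}+z+\mu m_2=0,\qquad m_2^{-1}+z+\kappa m_1=0 .$$
The transform of $\gamma$ is $m=\kappa m_1+\mu m_2$.

Let $z\in\cald$, so that $x_0\le|z|\le4$. For a small constant $c_1$, the
density of $\gamma_2$ is bounded below by a positive constant on
$[x_0+c_1|z|,\,x_0+2c_1|z|]$. Hence $\im m_2\ge c\eta/|z|$. On the other
hand $\kappa-\mu\le\sqrt2\,x_0$, so
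$$0\le\kappa\im m_1-\mu\im m_2=(\kappa-\mu)\eta/|z|^2\le\sqrt2\,\eta/|z| .$$
Thus $\lambda:=(\kappa\im m_1/\mu\im m_2)^{1/2}$ lies in $[1,C]$. Put
$$Y=\diag(\lambda,\lambda^{-1}),\qquad W_0=zY,\qquad
M_0=\diag(m_1/\lambda,\ \lambda m_2).$$
Then $M_0^{-1}+W_0+S_0(M_0)=0$. Moreover $\im S_0(M_0)$ is the scalar
$\sigma=\mu\lambda\im m_2$, which is comparable to $\im m$ and at least
$c\eta$. From
$$\sigma M_0M_0^*\le M_0(\im W_0+\sigma)M_0^*=\im M_0\le C\sigma$$
we see that $M_0$, and hence $m$, is bounded on $\cald$.

Since $Y^{1/2}HY^{1/2}=H$, we have $\Tr Y(H-W_0)^{-1}=\Tr(H-z)^{-1}$. Also
$N^{-1}\Tr YM_0=m$. Proposition \ref{trace} applies with $\eta/\lambda$ in
place of $\eta$. As in Section \ref{wdbdg}, w.o.p.\ the distribution
functions of $L(H)$ and $\gamma$ differ by $O(\nu)$ outside $(-x_0,x_0)$.

If $x_0>0$, the only mass of $\gamma$ in $(-x_0,x_0]$ is the atom
$\kappa-\mu$ at zero. So $L(H)$ gives this interval mass at most
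$\kappa-\mu+O(\nu)$. But $L(H)(\{0\})\ge\kappa-\mu$, because $H$ has rank
at most $2(N-s)$. Hence the estimate holds inside the interval too. The
proof ends as in case (I).
\end{proof}

We can now state the quantitative form of \cite[Thm.~4.1]{HS}.

\begin{cor}
Let $X$ be an $s\times n$ matrix, with $s/n$ bounded above and below, whose
entries satisfy (A2). Suppose that they fall into independent classes, each
with at most $B$ positions in any row or column. Suppose further that
\begin{gather*}
\max_p\#\{(q,p',q'):\ (p,q)\sim(p',q')\}\le\omega_nn^2,\\
\#\{(p,q,q'):\ (p,q)\sim(p,q'),\ q\ne q'\}\le\omega_nn^2,\\
\#\{(p,p',q):\ (p,q)\sim(p',q),\ p\ne p'\}\le\omega_nn^2.
\end{gather*}
Then, for every $\varepsilon>0$, w.o.p.\ $L(n^{-1}X^*X)$ is within
Kolmogorov distance $n^\varepsilon\sqrt{\omega_n}$ of the
Mar\v{c}enko-Pastur law with parameter $s/n$.
\end{cor}

\begin{proof}
Put $N=s+n$, form $H$ from $N^{-1/2}X$, and join each class to its
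transpose. Then $\omega\le C\omega_n$. For $y\ge0$, the number of
eigenvalues of $n^{-1}X^*X$ above $y$ equals the number of eigenvalues of
$H$ above $\sqrt{ny/N}$. The same change of variables relates the two
reference laws.
\end{proof}

It remains to see that the square root is necessary. A few large classes
can open a gap at the hard edge.

\begin{prop}\label{sharpomega}
For every power of two $d$ and every sufficiently large $k$, there is a
real Gaussian matrix $H$ of shape (II), with $N=2dk$ and $\kappa=1/2$, that
satisfies (A1)--(A3) with $B=1$ and has
$$\frac1{2k}\le\omega\le\frac3{2k},\qquad
\dk(\erw L(H),\gamma)\ge c\sqrt\omega .$$
\end{prop}

\begin{proof}
Let $Y=K+\zeta1_k$, where $K$ is real skew symmetric, and $\zeta$ and the
entries of $K$ above the diagonal are independent standard Gaussians. Take
$N^{-1/2}Y^{[d]}$ as the off-diagonal block of $H$. A class consists of the
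positions occupied by one Gaussian variable, up to sign. Then $B=1$ and
$w\equiv0$. There are $dk(k-1)/2$ classes of size $4d$ and $d$ classes of
size $2dk$, which gives the bounds on $\omega$.

By the observation preceding Proposition \ref{sharpell}, we may compute
$\erw L(H)$ with $d=1$. Since $Y^*Y=K^*K+\zeta^2$, the eigenvalues of $H$
are then $\pm\sqrt{(\lambda_j^2+\zeta^2)/2k}$, where the $\lambda_j$ are
the eigenvalues of $iK$. Let $u=1/(4\sqrt{2k})$. An eigenvalue in $[-u,u]$
requires both $|\zeta|\le1/4$ and $|\lambda_j|\le1/4$.

We have $\pp(|\zeta|\le1/4)\le1/4$. Theorem \ref{main} applies to
$ik^{-1/2}K$, with $\ell=2$. It shows that for large $k$ the mean
proportion of $j$ with $|\lambda_j|\le1/4$ is at most $1/(4\sqrt k)$. By
independence,
$$\erw L(H)([-u,u])\le\frac1{16\sqrt k}.$$
The density of $\gamma$ is $\sqrt{2-x^2}/\pi$, so
$\gamma([-u,u])=(1+o(1))/(2\pi\sqrt k)$. The difference is at least
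$c/\sqrt k$.
\end{proof}

These matrices satisfy the hypotheses of the corollary with $s=n=dk$ and
$\omega_n=3/k$. So they satisfy (MP1), (MP2) and (MP3) of \cite{HS}
whenever $k\to\infty$, and the exponent in the corollary is optimal as
well.

\end{document}
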